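# The cost of solving $d$ equations under the Newton–Kantorovich conditions

Claude

*Autonomous unpublished manuscript*

We study how many evaluations of an operator and its first derivative are needed to solve an equation to accuracy $2^{-L}$ under the Newton–Kantorovich conditions, the critical case included. Newton's method and the modified Chebyshev method need of the order of $L$ evaluations in the worst case. We give a predictor–corrector method that needs $O(d\log(1+L/d))$ evaluations in every real normed space of dimension $d$, with an absolute constant. No second derivative is required, and the derivative at the solution may have any rank. For the maximum norm we prove that no deterministic method improves this bound by more than an absolute factor. In uniformly convex spaces of power type the same method needs only $O(\log(1+L))$ evaluations, whatever the dimension.

## 1. Introduction

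We are concerned with the cost of solving

$$F(x)=0, \tag{1.1}$$

where $X,Y$ are real Banach spaces and $F:\Omega\subseteq X\to Y$ is Fréchet differentiable on an open convex set. We take the Newton–Kantorovich conditions at $x_0\in\Omega$ in the following form.

(i) $\Gamma_0=F'(x_0)^{-1}$ exists and $\|\Gamma_0F(x_0)\|\le\eta$, where $\eta>0$.

(ii) $\|\Gamma_0(F'(x)-F'(y))\|\le k\|x-y\|$ for $x,y\in\Omega$.

(iii) $k\eta\le\frac12$ and $\overline{B(x_0,2\eta)}\subset\Omega$.

Then (1.1) has exactly one solution $x^*$ in that ball (Kantorovich & Akilov (1982)). The radius $2\eta$ is the usual existence radius in the critical case $k\eta=\frac12$.

When $k\eta<\frac12$, Newton's method converges quadratically, but only after a linear phase whose length is unbounded as $k\eta\to\frac12$. In the critical case it may converge linearly with ratio $\frac12$; see Gragg & Tapia (1974) for the sharp bounds. Ezquerro (1997) sought a faster method that uses the same evaluations. He replaced $F''$ in Chebyshev's method by a fixed bilinear operator, and lowered the critical ratio to a number between $\frac38$ and $\frac12$. The convergence is still linear. We ask how fast *any* method based on $F$ and $F'$ can be under (i)–(iii).

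Superlinear methods are known for particular kinds of singular solutions. See Kelley & Suresh (1983), Griewank (1985), Feng, Frank & Schnabel (1993) and, for polynomial systems of corank one, Karapetyants, Kolmogorov & Zapata (2026). These results need more smoothness than (ii), and their constants depend on the equation. Conditions (i)–(iii) allow any corank. They also allow $F'(x^*)$ to be nearly singular on many different scales.

An *evaluation* is the computation of $F(x)$ and $F'(x)$ at one point. All other operations are taken to be exact. A point $x$ has *accuracy* $2^{-L}$, $L\ge1$, if $\|x-x^*\|\le 2\eta\,2^{-L}$. Our main result is that, for the worst norm in dimension $d$, the number of evaluations that deterministic methods need to guarantee this accuracy lies between two absolute multiples of

$$d\log\Big(1+\frac Ld\Big). \tag{1.2}$$

Thus a linear rate can be beaten in every finite dimension, uniformly over all equations satisfying (i)–(iii). For the worst norm, the best uniform order of convergence is $1+\Theta(1/d)$.

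In Section 2 we prove the upper bound with a single method, which does not use the value of $d$. The bound holds in any Banach space under the additional condition

(iv) $I-\Gamma_0F'(x^*)=P_1+P_2$, where $\operatorname{rank}P_1\le d$, $d\ge1$, and $\|P_2\|\le\frac12$.

This condition is automatic if $\dim X\le d$. It holds for some $d$ whenever $F'(x^*)-F'(x_0)$ is a norm limit of finite-rank operators, as is usual for integral equations. We also show that in uniformly convex spaces of power type, such as $L^p$ with $1<p<\infty$, the cost is $O(\log(1+L))$ without (iv).

In Section 3 we prove the lower bound for $\mathbb R^d$ with the maximum norm. It follows that in $C[0,1]$, under (i)–(iii) alone, the cost is of order $L$.

The method follows the Newton homotopy (Allgower & Georg (1990)) with a square-root parameter, as in the endgames of Morgan, Sommese & Wampler (1992). The new point is that (i)–(iv) force this path to be almost straight, except near $O(d)$ of its dyadic scales.

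We write $B(x,r)$ for the open ball and $\overline{B(x,r)}$ for the closed ball. The letter $C$ denotes positive constants, which are absolute unless we say otherwise.

## 2. First analysis: a method and an upper bound for its cost

Assume (i)–(iii). On replacing $F$ by $x\mapsto\Gamma_0F(x_0+2\eta x)/(2\eta)$, we may suppose that $Y=X$, $x_0=0$ and

$$F'(0)=I,\qquad \|F(0)\|\le\tfrac12,\qquad \|F'(x)-F'(y)\|\le\|x-y\|\quad\text{on }\overline{B(0,1)}. \tag{2.1}$$

Accuracy $2^{-L}$ now means $\|x-x^*\|\le2^{-L}$. Since $\|I-F'(x)\|\le\|x\|$, the operator $F$ is injective on $B(0,1)$, and there

$$\|F'(x)^{-1}\|\le(1-\|x\|)^{-1}. \tag{2.2}$$

We begin with the path.

**LEMMA 2.1** For $0<s\le1$ the equation $F(x)=s^2F(0)$ has a unique solution $x(s)$ in $B(0,1)$. It is continuously differentiable in $s$, and

$$\|x(s)\|\le1-s,\qquad x'(s)=2sF'(x(s))^{-1}F(0),\qquad\|x'(s)\|\le1,\qquad\|x(s)-x^*\|\le s.$$

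*Proof.* On $\overline{B(0,1-s)}$ the map $x\mapsto x-F(x)+s^2F(0)$ has Lipschitz constant at most $1-s$. Its values have norm at most $\frac12(1-s)^2+\frac12(1-s^2)=1-s$. Hence it has a fixed point $x(s)$ there.

Injectivity and the inverse function theorem give uniqueness and the formula for $x'(s)$, and (2.2) gives $\|x'(s)\|\le1$. So $x(s)$ converges as $s\to0$ to a zero of $F$ in $\overline{B(0,1)}$, which is $x^*$. □

For $y\in B(0,1)$ define the Newton corrector and the approximate tangent by

$$N_s(y)=y-F'(y)^{-1}\big(F(y)-s^2F(0)\big),\qquad v_s(y)=2sF'(y)^{-1}F(0).$$

**LEMMA 2.2**

(a) If $\|y-x(s)\|\le\theta s$ with $\theta\le\frac12$, then $\|y\|\le1-s/2$, $\|N_s(y)-x(s)\|\le\theta^2s$ and $\|v_s(y)-x'(s)\|\le2\theta$.

(b) If $\|y\|\le1-s/2$ and $r=\|N_s(y)-y\|\le s/8$, then $\|y-x(s)\|\le2r$.

*Proof.* The bound for $\|y\|$ in (a) follows from Lemma 2.1. So in both cases $\|F'(y)^{-1}\|\le2/s$. The rest of (a) follows from Taylor's formula and the identity

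$$v_s(y)-x'(s)=F'(y)^{-1}\big(F'(x(s))-F'(y)\big)x'(s).$$

In (b), the map $z\mapsto z-F'(y)^{-1}(F(z)-s^2F(0))$ has Lipschitz constant at most $4r/s\le\frac12$ on $\overline{B(y,2r)}\subset B(0,1)$, and it moves $y$ by $r$. It therefore has a fixed point in that ball, which must be $x(s)$. □

**The method.** Start with $(s,q,y)=(1,\frac12,0)$. In each *cycle* compute

$$t=qs,\qquad z=y-(s-t)\,v_s(y), \tag{2.3}$$

and test, in this order, whether

$$\|z\|\le1-t/2\qquad\text{and}\qquad\|N_t(z)-z\|\le qt/8. \tag{2.4}$$

The cycle is *accepted* if both inequalities hold and *rejected* otherwise. Then set

$$(s,q,y)\leftarrow\begin{cases}\big(t,\;q^2,\;N_t(N_t(z))\big)&\text{if it is accepted},\\ \big(s,\;\sqrt q,\;y\big)&\text{if it is rejected}.\end{cases} \tag{2.5}$$

Stop and return $y$ when $s\le2^{-L-1}$. A cycle uses at most three evaluations and solves at most three linear equations.

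**LEMMA 2.3** The method is well defined. At all times $\|y-x(s)\|\le q^2s/64$, and hence $\|y-x^*\|\le2s$. A cycle is accepted whenever

$$(1-q)\sup_{qs\le r\le s}\|x'(r)-x'(s)\|\le q^2/20. \tag{2.6}$$

*Proof.* The first inequality holds initially, and a rejection preserves it because $q$ increases. In an accepted cycle, Lemma 2.2(b) gives $\|z-x(t)\|\le qt/4$. Two applications of Lemma 2.2(a) reduce this error to at most $q^4t/256$, so the inequality is again preserved.

Next,

$$z-x(t)=\big(y-x(s)\big)-(s-t)\big(v_s(y)-x'(s)\big)+\int_t^s\big(x'(r)-x'(s)\big)\,dr.$$

Under (2.6) the norm of this vector is at most $(\frac3{64}+\frac1{20})q^2s<qt/10$. Lemma 2.2(a) then gives $\|z\|\le1-t/2$ and $\|N_t(z)-z\|\le qt/10+qt/100<qt/8$. □

The cost therefore depends on how much the path turns. For $j\ge0$ put

$$s_j=2^{-j},\qquad \omega_j=\sup\{\|x'(s)-x'(t)\|:\ s,t\in[s_{j+1},s_j]\}.$$

**LEMMA 2.4** Let $E$ be a set of nonnegative integers containing $0$, and let $\delta(\sigma)=\operatorname{dist}(\sigma,E)$. Suppose that $\omega_j\le a\,2^{-b\delta(j)}$ for all $j\ge0$, where $a\ge1$ and $b>0$. Then the method stops after at most

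$$C(a,b)\Big(1+\int_0^{L+1}\frac{d\sigma}{1+\delta(\sigma)}\Big) \tag{2.7}$$

cycles. Without any hypothesis on $\omega_j$, it stops after at most $CL$ cycles.

*Proof.* Write $s=2^{-\sigma}$ and $q=2^{-m}$. Acceptance changes $(\sigma,m)$ to $(\sigma+m,2m)$, and rejection changes it to $(\sigma,m/2)$.

The left side of (2.6) is at most $2(1-q)$, so every cycle with $m\le2^{-6}$ is accepted. As $m$ is a power of two, we always have $m\ge2^{-6}$. In particular, the rejections exceed the acceptances by at most six. This proves the last assertion.

The supremum in (2.6) is at most the sum of the $\omega_j$ with $\lfloor\sigma\rfloor\le j\le\sigma+m$. Hence a rejected cycle satisfies $m>2^{-6}$ and

$$(m+2)\,a\,2^{-b(\delta(\sigma)-m-1)}>2^{-2m}/20.$$

Taking logarithms, we find $C_1=C_1(a,b)\ge1$ such that $1+\delta(\sigma)\le C_1m$ in every rejected cycle.

It follows that

$$1+\delta(\sigma)\le2C_1m$$

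at the start of every cycle. Indeed, this holds initially and after each rejection. It survives an acceptance because $\delta(\sigma+m)\le\delta(\sigma)+m$.

Thus each accepted cycle covers an interval $[\sigma,\sigma+m]$ over which the integral of $1/(1+\delta)$ is at least $1/(2C_1+1)$. These intervals do not overlap, and all but the last lie in $[0,L+1]$. □

To estimate $\omega_j$ for an arbitrary norm, we use the fact that the identity is an extreme point of the unit ball of operators. This goes back to Kakutani; see Bohnenblust & Karlin (1955). We need a quantitative form, for an operator that is close to the identity only on certain vectors.

**LEMMA 2.5** Let $H,D$ be linear operators on $X$ with $\|H+D\|\le1$ and $\|H-D\|\le1$. If $\|z\|\le1$, $\|(I-H)z\|\le g$ and $\|(I-H)Dz\|\le g$, then $\|Dz\|\le2g^{1/3}$.

*Proof.* Note that $\|H\|,\|D\|\le1$. Take independent uniformly distributed signs $\epsilon_1,\dots,\epsilon_n$, and put

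$$Z=(H+\epsilon_nD)\cdots(H+\epsilon_1D)z.$$

Then $\|Z\|\le1$ and $\mathbb E(\epsilon_iZ)=H^{n-i}DH^{i-1}z$. Moreover

$$\|H^{n-i}DH^{i-1}z-Dz\|\le\|(H^{i-1}-I)z\|+\|(H^{n-i}-I)Dz\|\le(n-1)g.$$

Summing over $i$ and using $\mathbb E|\sum_i\epsilon_i|\le\sqrt n$, we get $\|Dz\|\le n^{-1/2}+(n-1)g$. Choose $n=\lceil g^{-2/3}\rceil$, or let $n\to\infty$ if $g=0$. □

Put $J_*=F'(x^*)$. Since $\|I-J_*\|\le1$, we can define for $s>0$

$$R_s=s(sI+J_*)^{-1},\qquad K_s=R_s(I-R_s)=sJ_*(sI+J_*)^{-2},\qquad\kappa_j=\|K_{s_j}\|.$$

These satisfy

$$\|R_s\|\le1,\qquad\|J_*R_s\|=\|R_sJ_*\|=s\|I-R_s\|\le2s,\qquad\kappa_j\le2. \tag{2.8}$$

The number $\kappa_j$ measures how much of $J_*$ acts on the scale $s_j$. The next lemma shows that the path can turn appreciably only where $\kappa_j$ is not small.

**LEMMA 2.6** For all $j\ge0$ we have $\omega_j\le25\kappa_j^{1/3}$.

*Proof.* Let $s=s_j$ and $t=\theta s$, where $\frac12\le\theta\le1$. Write

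$$J=F'(x(s)),\quad\tilde J=F'(x(t)),\quad M=sJ^{-1},\quad\tilde M=t\tilde J^{-1},\quad U=J-\tilde J,\quad V=\tilde J-J_*.$$

By Lemma 2.1 and (2.2), we have $\|M\|,\|\tilde M\|\le1$, $\|U\|\le(1-\theta)s$ and $\|V\|\le\theta s$. Define

$$H=J^{-1}(U+V)=I-J^{-1}J_*,\qquad D=J^{-1}\big(\theta U-(1-\theta)V\big).$$

Then

$$\|H+D\|\le(1+\theta)(1-\theta)+\theta^2=1,\qquad\|H-D\|\le(1-\theta)^2+(2-\theta)\theta=1.$$

Put $g=\|(I-H)M\|\le2$. Both $D$ and $\tilde M=M(\theta I+U\tilde M/s)$ have the form $MW$ with $\|W\|\le1$. So Lemma 2.5 applies to $z=\tilde M\xi$ for each unit vector $\xi$, and gives $\|D\tilde M\|\le2g^{1/3}$.

Since $D=J^{-1}(\theta J+(1-\theta)J_*-\tilde J)$, we have

$$D\tilde M=\theta(\tilde M-M)+(1-\theta)(I-H)\tilde M.$$

Hence $\|\tilde M-M\|\le4g^{1/3}+g\le6g^{1/3}$. As $x'(t)-x'(s)=2(\tilde M-M)F(0)$, it follows that $\omega_j\le12g^{1/3}$.

Finally,

$$(I-H)M=sJ^{-1}J_*J^{-1}=\big[J^{-1}(sI+J_*)\big]\,K_s\,\big[(sI+J_*)J^{-1}\big].$$

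Each bracket has norm at most $3$, because $\|sI+J_*-J\|\le2s$ and $\|J^{-1}\|\le1/s$. Thus $g\le9\kappa_j$, and $12\cdot9^{1/3}<25$. □

It remains to count the scales on which $\kappa_j$ is large. Inequality (2.9) below is an operator-norm analogue of the bound of Spijker (1991) for the variation of a rational function.

**LEMMA 2.7** Under (iv) there is a set $E$ of at most $441d$ nonnegative integers, containing $0$, such that

$$\kappa_j\le2\,(12/13)^{\operatorname{dist}(j,E)},\qquad j\ge0.$$

*Proof.* We first show that

$$\sum_{j\ge0}\kappa_j\le28d+16. \tag{2.9}$$

Take unit vectors $\xi_0,\dots,\xi_n$ and unit functionals $\varphi_0,\dots,\varphi_n$, and form the matrix

$$G_{ij}=\frac{\varphi_i(R_{s_i}J_*R_{s_j}\xi_j)}{\sqrt{s_is_j}}.$$

Its diagonal entries are $\varphi_j(K_{s_j}\xi_j)$. By (2.8), $|G_{ij}|\le2\cdot2^{-|i-j|/2}$. All absolute row and column sums are therefore less than $12$, and so is the spectral norm of $G$.

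Let $S=(I-P_2)^{-1}$, so that $\|S\|\le2$. Since $I-P_2=P_1+J_*$, we have

$$R_{s_j}=SP_1R_{s_j}+SJ_*R_{s_j}.$$

This splits $G$ as $G'+G''$, where $G'$ has rank at most $d$ and $|G''_{ij}|\le8\sqrt{s_is_j}$. As $\sum_j s_j=2$, the spectral norm of $G''$ and the modulus of its trace are at most $16$. So $G'$ has spectral norm at most $28$, and $|\operatorname{tr}G'|\le28d$. Taking the supremum of $\operatorname{tr}G$ over the $\xi_j$, the $\varphi_j$ and $n$ gives (2.9).

Let $E=\{0\}\cup\{j\ge0:\kappa_j>\frac1{10}\}$. By (2.9) it has at most $441d$ elements. We now use the identity

$$K_s(10I-4K_s)=(2I+K_s)^2(K_{2s}+K_{s/2}).$$

To check it, put $W=J_*/s$; both sides equal $2W(5I+8W+5W^2)(I+W)^{-4}$. For $j\notin E$ the identity yields $9.6\,\kappa_j\le4.41(\kappa_{j-1}+\kappa_{j+1})$, and therefore

$$\kappa_j\le\tfrac{12}{13}\max(\kappa_{j-1},\kappa_{j+1}).$$

Starting from $\kappa_j\le2$, induction on $r$ shows that $\kappa_j\le2(12/13)^r$ whenever $\operatorname{dist}(j,E)\ge r$. □

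**THEOREM 2.8** Assume (i)–(iii), and assume that $\dim X\le d$ or, more generally, that (iv) holds. For every $L\ge1$ the method (2.3)–(2.5) attains accuracy $2^{-L}$ with at most

$$C\,d\log(1+L/d)$$

evaluations and solutions of linear equations. The constant $C$ is absolute.

*Proof.* By Lemmas 2.6 and 2.7, Lemma 2.4 applies with $a=32$, $b=\frac13\log_2\frac{13}{12}$ and $|E|\le N=441d$. The subset of $[0,L+1]$ on which $\delta\le r$ has measure at most $\min(L+1,2Nr)$. Consequently

$$\int_0^{L+1}\frac{d\sigma}{1+\delta(\sigma)}\le\int_0^\infty\frac{\min(L+1,2Nr)}{(1+r)^2}\,dr=2N\log\Big(1+\frac{L+1}{2N}\Big).$$

This is at most $882\,d\log(1+L/d)$. The additive term in (2.7) is absorbed because $d\log(1+L/d)\ge\log2$. The returned point has the required accuracy by Lemma 2.3. □

**REMARK 2.9** The integral in (2.7) is also at most $\max E+\log(2+L)$. So for each individual equation satisfying (i)–(iv), the method converges with R-order at least some absolute constant greater than one. The dimension affects only how late this behaviour may set in.

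For suitably convex norms, condition (iv) is unnecessary. Recall that $X$ is *uniformly convex of power type* if there are $c>0$ and $p\ge2$ such that $c\|\xi-\xi'\|^p\le1-\frac12\|\xi+\xi'\|$ for all $\xi,\xi'$ in the unit ball. Hilbert spaces and the Lebesgue spaces with exponent in $(1,\infty)$ have this property.

**THEOREM 2.10** Let $X$ be uniformly convex of power type, and assume (i)–(iii). Then the method attains accuracy $2^{-L}$ with at most $C(c,p)\log(1+L)$ evaluations.

*Proof.* Let $\tau=1-\|x^*\|$, and take a unit functional $\varphi$ with $\varphi(x^*)=\|x^*\|$. Taylor's formula at $x(s)$, with Lemma 2.1 and (2.2), gives

$$\big\|x^*-x(s)+\tfrac s2x'(s)\big\|\le s/2.$$

Since $\varphi(x^*-x(s))\ge s-\tau$, we obtain $-\varphi(x'(s))\ge1-2\tau/s$. Uniform convexity now gives $c\,\omega_j^p\le2^{j+2}\tau$. If $\tau=0$, all the $\omega_j$ vanish, and we take $E=\{0\}$.

If $\tau>0$, we also have $\|x'(s)\|\le2s/\tau$. This is trivial for $s>\tau/2$. For $s\le\tau/2$ it follows from (2.2) and $\|x(s)\|\le1-\tau/2$. Hence $\omega_j\le2^{2-j}/\tau$, and we take $E=\{0,\lfloor\log_2(1/\tau)\rfloor\}$.

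In both cases Lemma 2.4 applies with $a=\max\{8,(4/c)^{1/p}\}$ and $b=1/p$. The integral in (2.7) is estimated as in Theorem 2.8, with $N=2$. □

**EXAMPLE 2.11** On $\mathbb R^2$ with the maximum norm, let

$$F(x_1,x_2)=\big(x_1-\tfrac12(1+x_1^2),\;x_2-\tfrac12x_1^2\big).$$

Then (2.1) holds, $x^*=(1,\frac12)$ and $x(s)=(1-s,\frac12(1-s)^2)$. After $n$ evaluations, Newton's method has error $2^{-n}$ in the first coordinate.

For our method the corrector is exact here, so the error is $s$. The test (2.4) reduces to $4(1-q)^2s\le q^2$. Table 1 follows on counting three evaluations for an accepted cycle and one for a rejected cycle, since the evaluation at $y$ is reused. We have not tuned the constants, and the method is slower than Newton's at first.

TABLE 1. *Values of $-\log_2(\text{error})$*

| Evaluations | 38 | 45 | 52 | 59 | 66 | 73 |
|---|---|---|---|---|---|---|
| Newton's method, first coordinate | 38 | 45 | 52 | 59 | 66 | 73 |
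| Method (2.3)–(2.5) | 10 | 18 | 34 | 66 | 130 | 258 |

## 3. Second analysis: a lower bound for the maximum norm

In this section $\mathbb R^d$ carries the maximum norm, and $x_j$ denotes the $j$th coordinate of $x$. A *deterministic method* chooses each evaluation point, and its output, as an arbitrary function of the values already received. It may evaluate anywhere in $\mathbb R^d$.

**THEOREM 3.1** There is an absolute constant $C\ge1$ with the following property. For every deterministic method using at most $n$ evaluations there is $F:\mathbb R^d\to\mathbb R^d$ satisfying (2.1), with the Lipschitz condition valid on all of $\mathbb R^d$, for which the output $\hat x$ satisfies

$$\log_2\frac1{\|\hat x-x^*\|}\le C\,d\,\big(2^{(n+1)/d}-1\big). \tag{3.1}$$

Hence accuracy $2^{-L}$ can be guaranteed only if

$$n+1\ge d\log_2\Big(1+\frac L{Cd}\Big)\ge\frac dC\log_2\Big(1+\frac Ld\Big).$$

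We build $F$ while the method runs, as in Brent, Winograd & Wolfe (1973) and Nemirovsky & Yudin (1983); see Jang & Ryu (2026) for a recent use of this technique with contractions. We start from $d$ uncoupled copies of the critical scalar equation and perturb them one at a time. Each perturbation forces the method to restart its quadratic convergence on a smaller scale. The difficulty is that the Lipschitz constant is already $1$ and must not increase. The proof needs two lemmas.

Let $p_0(t)=\max(1-t,0)^3$. Call $p\in C^2(\mathbb R)$ *admissible* if $p-p_0$ is supported in $[0,\frac18]$ and is bounded in modulus by $\frac12$, together with its first two derivatives. Then $p\ge0$, $p'\le0$ and $p''\ge0$.

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$, and put

$$\Psi_p(y,z)=c\,\chi(y)\,p(y+z)\,p_0(y-z).$$

This function is supported in the triangle $-1\le y\le1-|z|$, on which $|z|\le2$. We fix $c\in(0,\frac1{512}]$ so small that, for every admissible $p$:

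* the moduli of the four second partial derivatives of $\Psi_p$ have sum at most $1$;
* the numbers $c\,p''(\alpha)p_0(\beta)$, $c\,p(\alpha)p_0''(\beta)$ and $c\,p'(\alpha)p_0'(\beta)$ are at most $\frac12$ for $\alpha,\beta\ge-1$.

Finally, let $f(t)=\frac12(1+t^2)$ for $t\le1$ and $f(t)=t$ for $t\ge1$.

**LEMMA 3.2** Let $p$ be admissible and $0<\rho\le\frac12$. Let $\ell$ be a linear functional on $\mathbb R^d$ with $\|\ell\|\le1$, and let $\mu\in\mathbb R$. Then

$$T_j(x)=f(x_j)-\rho^2\,\Psi_p\Big(\frac{1-x_j}\rho,\frac{\ell(x)-\mu}\rho\Big) \tag{3.2}$$

satisfies $T_j(0)=\frac12$ and $T_j'(0)=0$, and $T_j'$ is Lipschitz with constant $1$ on $\mathbb R^d$.

*Proof.* The second term of (3.2) vanishes near $0$, which gives the first two assertions. The function $T_j$ is $C^1$, and it is $C^2$ off the hyperplane $x_j=1$. So it suffices to show that $|T_j''(x)(\xi,\xi')|\le1$ off this hyperplane, for $\|\xi\|,\|\xi'\|\le1$. For $x_j>1$ this follows from the first requirement on $c$.

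For $x_j<1$ put $a=\xi_j$, $a'=\xi_j'$, $e=\ell(\xi)$ and $e'=\ell(\xi')$. Then

$$\begin{aligned}T_j''(x)(\xi,\xi')=aa'&-c_1(a-e)(a'-e')-c_2(a+e)(a'+e')\\&-c_3\big[(a-e)(a'+e')+(a+e)(a'-e')\big].\end{aligned}$$

Here $c_1,c_2,c_3$ are the three products in the second requirement, taken at $\alpha=y+z$ and $\beta=y-z$, where $(y,z)$ is the argument of $\Psi_p$ in (3.2). They vanish unless $\alpha,\beta<1$. In that case $\alpha,\beta>-1$, because $\alpha+\beta=2y>0$. Thus $0\le c_i\le\frac12$.

The expression is bilinear in $(a,e)$ and $(a',e')$, which range over $[-1,1]^2$. Its modulus is therefore largest at vertices, and by symmetry we may take $a=a'=1$. Each of $(a-e,a+e)$ and $(a'-e',a'+e')$ is then $(2,0)$ or $(0,2)$. The value is $1-4c_i\in[-1,1]$ for some $i$. □

If $\ell(x)=\mu$ and $x_j=1-\rho y$ with $0<y<1$, the equation $x_j=T_j(x)$ becomes

$$p(y)=w(y),\qquad\text{where }\ w(y)=\frac{y^2}{2c\,p_0(y)}. \tag{3.3}$$

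For $p=p_0$ it has a solution $a_0\in(0,\frac1{16})$. The next lemma keeps the solution away from prescribed points by small changes of $p$.

**LEMMA 3.3** There is an absolute $\gamma\in(0,1]$ such that the following holds with $r_0=a_0$ and $r_i=\gamma r_{i-1}^2$. Given real numbers $t_1,t_2,\dots$, one can choose admissible functions $p_i$ and points $a_i\in(0,\frac18)$, depending only on $t_1,\dots,t_i$, so that $p_i(a_i)=w(a_i)$ and, for $1\le i\le m$,

$$p_m=p_i\ \text{ near }t_i,\qquad|t_i-a_m|\ge r_i/2.$$

*Proof.* Note that $r_i\le r_{i-1}/4$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $[-\frac12,\frac12]$. Choose $a_i=a_{i-1}\pm r_i$ so that $|t_i-a_i|\ge r_i$, and put

$$p_i(t)=p_{i-1}(t)+\lambda_i\,\zeta\Big(\frac{t-a_i}{r_{i-1}}\Big),\qquad\lambda_i=w(a_i)-p_{i-1}(a_i).$$

The intervals $I_i=(a_i-r_i,a_i+r_i)$ are nested and lie in $(0,\frac18)$. The $i$th correction has compact support in $I_{i-1}$ and is constant on $I_i$. Hence at each point at most one correction has a nonzero first or second derivative.

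If $p_{i-1}$ is admissible, then $w-p_{i-1}$ has an absolute Lipschitz constant $\Lambda$ on $[0,\frac18]$ and vanishes at $a_{i-1}$. So $|\lambda_i|\le\Lambda\gamma r_{i-1}^2$. It follows that $p_i-p_0$ and its first two derivatives are bounded by $C\gamma$. For small $\gamma$, induction shows that every $p_i$ is admissible.

Finally, $t_i\notin I_i$, while all later corrections have compact support in $I_i$. Also $|a_m-a_i|\le\sum_{l>i}r_l\le r_i/3$. □

We also use the plank theorem of Ball (1991). It states that, for unit vectors $\xi_i$ in a finite-dimensional normed space and finitely many positive weights $w_i$ with sum $1$, some functional $\ell$ with $\|\ell\|\le1$ satisfies $|\ell(\xi_i)|\ge w_i$ for all $i$. After rescaling, for any nonzero vectors $\xi_1,\dots,\xi_N$ there is such an $\ell$ with

$$|\ell(\xi_i)|\ge\Big(\sum_{l=1}^N\|\xi_l\|^{-1}\Big)^{-1}\qquad\text{for all }i. \tag{3.4}$$

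*Proof of Theorem 3.1.* Regard the output as one more evaluation point. Put $\nu=\min(d,n+1)$ and $m=\lceil(n+1)/\nu\rceil$. Adding arbitrary points at the end if necessary, divide the evaluations into $\nu$ consecutive stages of $m$ points. Let

$$\rho_1=\tfrac12,\qquad\rho_{j+1}=\rho_jr_m/20,$$

and let $\pi_j$ be the projection onto the first $j$ coordinates.

We construct $F=I-T$. In stage $j$ we fix the component $T_j$, which depends only on $x_1,\dots,x_j$, and the coordinate $x_j^*$ of the solution. We maintain the inequality

$$S_j:=\sum_u\frac1{\|\pi_j(u-x^*)\|}<\frac1{2\rho_{j+1}}, \tag{3.5}$$

where $u$ runs over the points of the first $j$ stages, and $S_0=0$.

At the start of stage $j$, (3.4) and (3.5) provide a functional $\ell_j$ of the first $j-1$ coordinates such that $\|\ell_j\|\le1$ and

$$|\ell_j(u-x^*)|>2\rho_j\qquad\text{for all earlier points }u. \tag{3.6}$$

For $j=1$ take $\ell_1=0$. We give $T_j$ the form (3.2) with $\rho=\rho_j$, $\ell=\ell_j$ and $\mu=\ell_j(x^*)$. By (3.6), $T_j(x)=f(x_j)$ near every earlier point, whichever admissible $p$ is used.

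We determine $p$ by a fresh application of Lemma 3.3. When the method produces the $i$th point $u$ of the stage, put

$$t_i=\big(1-u_j+\ell_j(u-x^*)\big)/\rho_j.$$

Answer the evaluation using the components $T_1,\dots,T_{j-1}$ already fixed, the component (3.2) with $p=p_i$, and the components $f(x_l)$ for $l>j$. At the end of the stage fix $p=p_m$ and $x_j^*=1-\rho_ja_m$. By (3.3), $x_j^*=T_j(x^*)$.

For the $i$th point $u$ of the stage,

$$\rho_jr_i/2\le\rho_j|t_i-a_m|=|x_j^*-u_j+\ell_j(u-x^*)|\le2\|\pi_j(u-x^*)\|.$$

Therefore

$$S_j\le S_{j-1}+\sum_{i=1}^m\frac4{\rho_jr_i}<\frac1{2\rho_j}+\frac{16}{3\rho_jr_m}<\frac{10}{\rho_jr_m},$$

which is (3.5). After the last stage put $T_l(x)=f(x_l)$ and $x_l^*=1$ for $l>\nu$.

By Lemma 3.2, the resulting $F$ satisfies (2.1), with the Lipschitz condition valid everywhere, and $x^*$ is its zero in the closed unit ball. By (3.6) and Lemma 3.3, $F$ coincides near each evaluation point with the operator used to answer it. So the run we have described is the run of the method on $F$.

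By (3.5) and $r_m\ge(\gamma r_0)^{2^m}$,

$$\|\hat x-x^*\|\ge1/S_\nu>(r_m/20)^\nu\ge2^{-C\nu2^m}.$$

If $n+1\le d$, then $\nu2^m=2(n+1)$. Otherwise $\nu2^m\le2d\,2^{(n+1)/d}$. In both cases $\nu2^m\le4d(2^{(n+1)/d}-1)$, and (3.1) follows. The last inequality of the theorem follows from the concavity of the logarithm. □

**REMARK 3.4** The answers agree with $F$ on neighbourhoods of the evaluation points. The bound therefore remains valid if the method also receives every higher derivative that exists at those points.

**COROLLARY 3.5** For $L\ge1$, the least number of evaluations with which a deterministic method can guarantee accuracy $2^{-L}$ under (i)–(iii) is of the following order.

(a) It is $d\log(1+L/d)$ in $\mathbb R^d$ with the maximum norm, and also in $C[0,1]$ for the equations that satisfy (iv). The implied constants are absolute.

(b) It is $L$ in $C[0,1]$ when (iv) is not imposed.

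(c) It is $\log(1+L)$ in every nonzero uniformly convex space of power type, with constants depending on the space.

*Proof.* The upper bounds are given by Theorem 2.8, the last assertion of Lemma 2.4 and Theorem 2.10.

For the lower bounds, suppose that $\iota:\mathbb R^d\to X$ is a linear isometry. By the Hahn–Banach theorem there is a linear $\pi:X\to\mathbb R^d$ with $\|\pi\|=1$ and $\pi\iota=I$. If $I-T$ is an operator from Theorem 3.1, then $I-\iota\circ T\circ\pi$ satisfies (2.1) and (iv) on $X$, and its zero is $\iota x^*$. A method on $X$ yields one on $\mathbb R^d$, with no greater error, by applying $\pi$ to its evaluation points and its output. So Theorem 3.1 holds on $X$.

Such an isometry exists for every $d$ when $X=C[0,1]$, and for $d=1$ when $X\ne\{0\}$. At least one evaluation is always needed, since the solution may be either of two opposite unit vectors; hence $n\ge(n+1)/2$. This gives (a) and (c), and (b) follows on letting $d\to\infty$. □

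## 4. Conclusions

Near the critical case of the Newton–Kantorovich theorem, a fixed bilinear operator in Chebyshev's method improves the linear ratio of Newton's method. We have shown that the same information gives uniformly superlinear convergence in every finite-dimensional normed space. For the maximum norm the optimal number of evaluations is (1.2), up to an absolute factor. It is proportional to the number $L$ of correct digits while $L\le d$. Beyond that point, doubling the number of digits costs on average of the order of $d$ evaluations. In uniformly convex spaces of power type the dependence on the dimension disappears.

The constant in the upper bound is large, and we have not considered rounding errors. The lower bound is proved for deterministic methods. For the maximum norm, our results place the best uniform order of convergence between $2^{c/d}$ and $2^{1/d}$, for an absolute $c>0$. We have not determined its exact value.
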